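\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[parfill]{parskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A short proof of exactness for a MIP model of non-convex uniform price day-ahead electricity auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
European day-ahead electricity auctions require equilibrium only for the convex part of the market, once the accepted block and complex orders have been selected. Madani and Van Vyve showed that one mixed integer linear system, called UMFS, describes the resulting outcomes for all selections at once. We give a shorter, self-contained proof of their theorem. The original argument starts from arbitrary dual multipliers and corrects them family by family, relying on linear programming duality and a normalization lemma. Here the bid multipliers are discarded and replaced by an explicit formula in the prices and the selection. Both directions of the theorem then follow from the signs of the terms of one accounting identity. The proof also yields the exact linearization of minimum income conditions, and shows which big-M constants are needed.
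\end{abstract}

\section{Introduction}

\subsection{Equilibrium and duality in non-convex day-ahead auctions}

When some bids are indivisible, there may be no uniform prices at which all participants are content with their dispatch. Most remedies rest on duality. O'Neill et al.\ \cite{oneill} fix the binary decisions and read prices from the remaining linear program. Convex hull pricing \cite{gribik} looks for the prices minimizing the total uplift. Ruiz et al.\ \cite{ruiz} minimize a duality gap under revenue adequacy constraints. See \cite{mrsv} for a comparison of pricing rules, and \cite{wang} for a recent proposition based on augmented Lagrangians.

European rules keep the convex bids and the network exactly at equilibrium, but allow a profitable non-convex bid to be rejected. A direct model of these rules contains complementarity constraints \cite{martin}. For block bids, Madani and Van Vyve \cite{mvv15} replaced them by a single linear inequality between a primal and a dual objective.

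\subsection{The UMFS formulation}

In \cite{mvv}, the same authors add complex orders with a minimum income condition (MIC bids), together with variables bounding losses and opportunity costs. This gives the Uniform Market Clearing Feasible Set (UMFS). Their main result, \cite[Theorem 1]{mvv}, has two parts. First, each point of UMFS satisfies the primal, dual and complementarity conditions of its bid selection. Second, each solution of these conditions with prices in the allowed range can be lifted to UMFS, with the same dispatch and prices. A variant for bids with minimum profit conditions appears in \cite{mvv18}.

Most of the work is in the second part, because the multipliers of a selection form an unbounded set, whereas UMFS bounds them by big-M constants. The proof in \cite{mvv} brings them within these bounds by successive modifications, each of which must preserve the conditions already obtained. We are not aware of an essentially different proof.

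\subsection{Contribution and structure of this article}

We prove the full theorem without these modifications. The lifted point is given by formula \eqref{lift} below, and is checked by substitution, with no distinction between accepted and rejected bids. No result of \cite{mvv} and no duality theorem is used.

Several ingredients are known. Lemma \ref{gaplemma} is the usual splitting of a duality gap among participants, as in convex hull pricing \cite{gribik}, \cite[Theorem 1]{mrsv}. Its use in the first part is the textbook argument for complementary slackness. The reading of the multipliers as surpluses, or as bounds on losses and opportunity costs, comes from \cite[Lemmas 1--3]{mvv} and \cite[Lemmas 1, 2 and 4]{mvv18}. Our contribution is to take these economic quantities as the \emph{definition} of the lifted point, which reduces the second part to a few lines.

Section \ref{sec-framework} states the model and the theorem. Section \ref{sec-proof} contains the whole proof and compares it with the original one. Section \ref{sec-use} draws two consequences. References to \cite{mvv} follow the arXiv version dated January 2015.

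\section{The primal-dual framework}\label{sec-framework}

After an example in section \ref{sec-toy}, we recall the primal constraints in section \ref{sec-primal}, the conditions attached to a bid selection in section \ref{sec-dual}, and UMFS in section \ref{sec-umfs}. The model is that of \cite{mvv}, with abbreviations for recurring expressions.

\subsection{Surpluses and opportunity costs: a toy example}\label{sec-toy}

Table \ref{toy} describes a market with one location, one time slot and no network. Accept bid 2, and reject bids 3 and 4. Bid 1 is then partially executed, and sets the price to 40 EUR/MW.

\begin{table}[h]
\centering
\begin{tabular}{l|cc|ccc}
Bid & Power (MW) & Limit price & Gain & Surplus & Opportunity cost\\
\hline
1: hourly buy bid & 15 & 40 & 0 & 0 & 0\\
2: sell block bid & 10 & 10 & 300 & 300 & 0\\
3: sell block bid & 20 & 60 & $-400$ & 0 & 0\\
4: MIC bid, one sell suborder & 5 & 30 & 50 & 0 & 50
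\end{tabular}
\caption{Toy instance and outcome. The gain is the profit under full execution at the price 40.}
\label{toy}
\end{table}

The last two columns depend only on the price and the selection. A positive gain counts as a surplus if the bid is accepted, and as an opportunity cost otherwise. A negative gain counts as a loss if the bid is accepted, and is ignored otherwise. This rule will be the lifting.

\subsection{Welfare and feasible dispatches}\label{sec-primal}

\subsubsection*{Notation}

\begin{tabular}{ll}
$i\in I$, $j\in J$, $c\in C$ & hourly bids, block bids, MIC bids\\
$hc$, for $h\in H_c$ & hourly suborders of $c$; sums over $h$ run over $H_c$\\
$l,\ t,\ k,\ m$ & locations, time slots, network variables, network constraints\\
$I_{lt},\ HC_{lt},\ J_l$ & hourly bids and suborders at $(l,t)$, block bids at $l$\\[3pt]
$P_i,\ P_{hc},\ P_j^t$ & bid quantities, positive for demand and negative for supply\\
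$\lambda^i,\ \lambda^{hc},\ \lambda^j$ & limit prices\\
$e^k_{l,t},\ a_{m,k},\ w_m$ & coefficients and capacities of the linear network model\\[3pt]
$x_i,\ x_{hc},\ y_j,\ u_c$ & execution levels\\
$n_k,\ \pi_{l,t},\ v_m$ & network variables, market prices, congestion prices\\
$s=(s_i,s_{hc},s_j,s_c)$ & surplus variables\\
$d^a_j,\ d^r_j,\ du^a_c,\ du^r_c$ & multipliers of forced acceptance ($a$) or rejection ($r$)
\end{tabular}

All index sets are finite, and a condition without a stated range holds for all values of its indices. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$, so that $z=z^+-z^-$. The \emph{gains} at prices $\pi$ are
\[
g_i=P_i(\lambda^i-\pi_{l(i),t(i)}),\qquad
g_{hc}=P_{hc}(\lambda^{hc}-\pi_{l(hc),t(hc)}),\qquad
g_j=\sum_tP_j^t(\lambda^j-\pi_{l(j),t}).
\]
We also put $G_c=\sum_hg_{hc}^+$ and $f_m=\sum_ka_{m,k}n_k$. The welfare is
\[
W=\sum_i\lambda^iP_ix_i+\sum_{j,t}\lambda^jP_j^ty_j+\sum_{c,h}\lambda^{hc}P_{hc}x_{hc},
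\]
and a dispatch $(x,y,u,n)$ is feasible if
\begin{gather}
0\le x_i\le1,\qquad 0\le x_{hc}\le u_c,\qquad y_j,u_c\in\{0,1\},\qquad f_m\le w_m,\label{bounds}\\
\sum_{i\in I_{lt}}P_ix_i+\sum_{j\in J_l}P_j^ty_j+\sum_{hc\in HC_{lt}}P_{hc}x_{hc}=\sum_ke^k_{l,t}n_k.\label{balance}
\end{gather}

\subsection{Dual and complementarity conditions of a bid selection}\label{sec-dual}

A \emph{selection} is a pair of partitions $J=J_a\cup J_r$ and $C=C_a\cup C_r$. It imposes
\begin{equation}\label{fix}
y_j=1\ \ (j\in J_a),\qquad y_j=0\ \ (j\in J_r),\qquad u_c=1\ \ (c\in C_a),\qquad u_c=0\ \ (c\in C_r).
\end{equation}
Here $d^a,d^r,du^a,du^r$ are indexed by $J_a,J_r,C_a,C_r$ respectively. The dual conditions are
\begin{gather}
s,d^a,d^r,du^a,du^r,v\ge0,\qquad s_i\ge g_i,\qquad s_{hc}\ge g_{hc},\label{dual}\\
\sum_ma_{m,k}v_m=\sum_{l,t}e^k_{l,t}\pi_{l,t},\label{network}\\
s_j-d^a_j\ge g_j\ \ (j\in J_a),\qquad s_j+d^r_j\ge g_j\ \ (j\in J_r),\label{dualj}\\
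s_c-du^a_c\ge\sum_hs_{hc}\ \ (c\in C_a),\qquad s_c+du^r_c\ge\sum_hs_{hc}\ \ (c\in C_r).\label{dualc}
\end{gather}
The fifteen families of complementarity conditions are
\begin{gather}
x_i(s_i-g_i)=0,\qquad s_i(1-x_i)=0,\label{cci}\\
y_j(s_j-d^a_j-g_j)=0\ \ (j\in J_a),\qquad s_j(1-y_j)=0\ \ (j\in J),\label{ccj}\\
x_{hc}(s_{hc}-g_{hc})=0,\qquad s_{hc}(u_c-x_{hc})=0,\label{cch}\\
u_c\Big(s_c-du^a_c-\sum_hs_{hc}\Big)=0\ \ (c\in C_a),\qquad s_c(1-u_c)=0\ \ (c\in C),\label{ccc}\\
v_m(w_m-f_m)=0,\label{ccm}\\
(1-y_j)d^a_j=0\ \ (j\in J_a),\qquad y_jd^r_j=y_j(s_j+d^r_j-g_j)=0\ \ (j\in J_r),\label{trivj}\\
(1-u_c)du^a_c=0\ \ (c\in C_a),\qquad u_c\,du^r_c=u_c\Big(s_c+du^r_c-\sum_hs_{hc}\Big)=0\ \ (c\in C_r).\label{trivc}
\end{gather}
The system \eqref{bounds}--\eqref{trivc} consists of the conditions (2)--(37) of \cite{mvv}, regrouped.

\subsection{The feasible set UMFS}\label{sec-umfs}

In UMFS, the variables $d^a,d^r$ are indexed by all of $J$, and $du^a,du^r$ by all of $C$. The constraints are \eqref{bounds}, \eqref{balance}, \eqref{dual}, \eqref{network} and
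\begin{gather}
W\ \ge\ S:=\sum_is_i+\sum_j(s_j-d^a_j)+\sum_cs_c+\sum_mw_mv_m,\label{obj}\\
s_j+d^r_j-d^a_j\ge g_j,\qquad s_c+du^r_c\ge\sum_hs_{hc},\label{merged}\\
d^r_j\le M^r_j(1-y_j),\qquad d^a_j\le M^a_jy_j,\qquad du^r_c\le M_c(1-u_c),\qquad du^a_c=0.\label{bigm}
\end{gather}
The allowed price range is
\begin{equation}\label{range}
\pi_{l,t}\in[-\bar\pi,\bar\pi],
\end{equation}
and the constants cover the opportunity costs and losses that can occur in this range:
\begin{equation}\label{const}
M^r_j\ge g_j^+,\qquad M^a_j\ge g_j^-,\qquad M_c\ge G_c\qquad\text{for all $\pi$ satisfying \eqref{range}.}
\end{equation}
This includes the choices made in \cite{mvv}. If the limit prices lie in $[-\bar\pi,\bar\pi]$, one may take $M_j^r=M_j^a=2\bar\pi\sum_t|P_j^t|$ as is done there, and $M_c=2\bar\pi\sum_h|P_{hc}|$. The constant $M_c$ is specified only in words in \cite{mvv}: it must let a rejected bid have $s_c=0$ despite the potential surpluses $s_{hc}$. Since $s_{hc}\ge g_{hc}^+$, that requirement implies $M_c\ge G_c$.

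\begin{theorem}[Madani and Van Vyve \cite{mvv}]\label{main}
(I) Take a point of UMFS, and the selection defined by its values of $y$ and $u$. After deleting the coordinates $d^a_j$ $(j\in J_r)$, $d^r_j$ $(j\in J_a)$, $du^a_c$ $(c\in C_r)$ and $du^r_c$ $(c\in C_a)$, the point satisfies \eqref{bounds}--\eqref{trivc}.

(II) Take any selection and any solution of \eqref{bounds}--\eqref{trivc} satisfying \eqref{range}. Then UMFS contains a point $(x,y,u,n,\pi,v,\tilde s,\tilde d^a,\tilde d^r,\widetilde{du}{}^a,\widetilde{du}{}^r)$ with the same $x,y,u,n,\pi,v$.
\end{theorem}

\section{A short proof of the theorem}\label{sec-proof}

\subsection{An accounting identity}

The following identity expresses that the net payments of the bidders equal the congestion rent.

\begin{lemma}[Decomposition of the gap]\label{gaplemma}
Under \eqref{balance} and \eqref{network},
\begin{equation}\label{gap}
S-W=\sum_i(s_i-g_ix_i)+\sum_j(s_j-d^a_j-g_jy_j)+\sum_c\Big(s_c-\sum_hg_{hc}x_{hc}\Big)+\sum_mv_m(w_m-f_m).
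\end{equation}
\end{lemma}

\begin{proof}
The definition of the gains, followed by \eqref{balance} and \eqref{network}, gives
\[
W-\sum_ig_ix_i-\sum_jg_jy_j-\sum_{c,h}g_{hc}x_{hc}=\sum_{l,t}\pi_{l,t}\sum_ke^k_{l,t}n_k=\sum_mv_mf_m.
\]
Substitute this expression of $W$ in $S-W$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We show that every term on the right of \eqref{gap} is non-negative in (I), and non-positive in (II).

\begin{proof}
(I) Condition \eqref{fix} holds by definition, and puts a zero factor in each product of \eqref{trivj}--\eqref{trivc}. By \eqref{dual} and \eqref{bigm}, $du^a$ and the deleted coordinates vanish. So \eqref{merged} reads \eqref{dualj}--\eqref{dualc}, and $d^a_jy_j=d^a_j$. Now \eqref{bounds}, \eqref{dual}, \eqref{dualj} and \eqref{dualc} give
\begin{equation}\label{chains}
\begin{gathered}
g_ix_i\le s_ix_i\le s_i,\qquad\qquad g_jy_j\le s_jy_j-d^a_j\le s_j-d^a_j,\\
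\sum_hg_{hc}x_{hc}\le\sum_hs_{hc}x_{hc}\le\sum_hs_{hc}u_c\le s_cu_c\le s_c,\qquad\qquad v_mf_m\le v_mw_m,
\end{gathered}
\end{equation}
where the two inequalities between sums hold term by term. Thus each term on the right of \eqref{gap} is non-negative. As $S-W\le0$, all nine inequalities in \eqref{chains} are equalities, term by term. These equalities are the nine conditions \eqref{cci}--\eqref{ccm}, in the same order.

(II) Keep $x,y,u,n,\pi,v$, and set
\begin{equation}\label{lift}
\begin{aligned}
\tilde s_i&=g_i^+, &\qquad \tilde s_{hc}&=g_{hc}^+,\\
\tilde s_j&=y_jg_j^+, & \tilde d^r_j&=(1-y_j)g_j^+, &\qquad \tilde d^a_j&=y_jg_j^-,\\
\tilde s_c&=u_cG_c, & \widetilde{du}{}^r_c&=(1-u_c)G_c, & \widetilde{du}{}^a_c&=0.
\end{aligned}
\end{equation}
Conditions \eqref{bounds}, \eqref{balance} and \eqref{network} are unchanged, \eqref{dual} is immediate, and \eqref{bigm} follows from \eqref{const}. Condition \eqref{merged} reads $g_j^+-y_jg_j^-\ge g_j$ and $G_c\ge G_c$, so it holds. Finally, \eqref{lift} and the conditions \eqref{dual}, \eqref{cci}, \eqref{cch} at the given solution yield
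\[
\tilde s_i\le s_i=g_ix_i,\qquad \tilde s_j-\tilde d^a_j=g_jy_j,\qquad \tilde s_c\le\sum_hs_{hc}u_c=\sum_hg_{hc}x_{hc}.
\]
With \eqref{ccm}, each term on the right of \eqref{gap} is therefore non-positive at the new point, which gives \eqref{obj}.
\end{proof}

\subsection{Comparison with the original argument}

Part (I) follows the logic of \cite{mvv}, with the appeal to strong duality replaced by \eqref{gap} and \eqref{chains}. The main saving is in part (II), where the original proof has six steps:
\begin{enumerate}
\item remove $du^a$ by a change of variables, justified in a separate lemma;
\item obtain equality of the objectives from linear programming duality;
\item fill the missing coordinates with zeros;
\item reset $d^r_j$ for the rejected blocks;
\item shift the pair $(s_j,d^a_j)$ for the accepted blocks;
\item treat the MIC bids, which is done by analogy.
\end{enumerate}
These steps are replaced by the single substitution \eqref{lift}. The given values of $s_j,s_c,d^a,d^r,du^a,du^r$ are never used, so nothing has to be preserved about them. Only five of the fifteen complementarity families enter.

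The formula also settles two details that the stepwise argument leaves to the reader. In the toy example, for every $\alpha\ge0$, the multipliers
\[
s_1=s_3=s_4=0,\qquad s_2=300+\alpha,\qquad d^a_2=d^r_3=\alpha,\qquad s_{h4}=du^r_4=50+\alpha
\]
give a solution of \eqref{bounds}--\eqref{trivc}. Step 4, as written in \cite{mvv}, sets $d^r_3=g_3=-400$, so a positive part is needed. In step 6, for large $\alpha$, the value $du^r_4$ cannot be brought below $M_4$ unless $s_{h4}$ is lowered too, an operation with no counterpart for block bids. Neither detail affects the statement of the theorem.

\section{Using the proof for economic analysis}\label{sec-use}

\subsection{Exact linearization of the MIC conditions}

At any point of UMFS, the two ends of the third chain in \eqref{chains} are equal, that is, $s_c=\sum_hg_{hc}x_{hc}$. The income of bid $c$ is therefore linear in the variables:
\[
-\sum_hP_{hc}x_{hc}\,\pi_{l(hc),t(hc)}=s_c-\sum_hP_{hc}\lambda^{hc}x_{hc}.
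\]
This is \cite[Lemma 3]{mvv}, on which the linear form of the minimum income condition rests. It needs no separate proof here.

\subsection{Losses, opportunity costs and the big-M constants}

Formula \eqref{lift} gives the least possible lifting. The lower bounds on $d^a$, $d^r$ and $du^r$ in the next statement are those of \cite[Lemmas 1 and 2]{mvv}. The statement adds that they are attained simultaneously within UMFS.

\begin{proposition}[Least lifting]\label{least}
Let the constants in \eqref{bigm} be arbitrary. At any point of UMFS, each coordinate of $(s,d^a,d^r,du^a,du^r)$ is at least its value in \eqref{lift}. Replacing all these coordinates by the values \eqref{lift} gives again a point of UMFS.
\end{proposition}

\begin{proof}
The verification is in the appendix.
\end{proof}

Together with the proof of (II), this shows that a given solution of \eqref{bounds}--\eqref{trivc} can be lifted if and only if
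\[
M^r_j\ge g_j^+\ \ (j\in J_r),\qquad M^a_j\ge g_j^-\ \ (j\in J_a),\qquad M_c\ge G_c\ \ (c\in C_r).
\]
The lifting can then be chosen with $d^a=0$ exactly when no accepted block makes a loss, as European rules require. Moreover, for a given dispatch and given prices, the least value of $\sum_jd^r_j$ is the total opportunity cost of the rejected blocks.

\section{Conclusions}

The exactness of UMFS follows from one identity and one formula. The identity splits the gap $S-W$ among the bids and the network constraints. The formula assigns to each bid its surplus, loss and opportunity cost at the market prices. The linear expression of MIC incomes and the exact requirements on the big-M constants come from the same two ingredients.

\appendix
\section{Omitted proof in main text}

\begin{proof}[Proof of Proposition \ref{least}]
The proof of (I) uses neither \eqref{range} nor \eqref{const}, so \eqref{bounds}--\eqref{trivc} hold. By \eqref{dual}, $s_i\ge g_i^+$ and $s_{hc}\ge g_{hc}^+$, hence $\sum_hs_{hc}\ge G_c$.

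If $y_j=1$, then \eqref{ccj} gives $s_j-d^a_j=g_j$. As $s_j,d^a_j\ge0$, we get $s_j\ge g_j^+$ and $d^a_j\ge g_j^-$. If $y_j=0$, then $s_j=0$ by \eqref{ccj}, so $d^r_j\ge g_j^+$ by \eqref{dual} and \eqref{dualj}.

If $u_c=1$, then $s_c\ge G_c$ by \eqref{dualc}. If $u_c=0$, then $s_c=0$ by \eqref{ccc}, so $du^r_c\ge G_c$ by \eqref{dualc}. The remaining values in \eqref{lift} are zero, and the first claim follows.

The values \eqref{lift} thus inherit the upper bounds \eqref{bigm}. The proof of (II) verifies all other constraints of UMFS without using \eqref{range} or \eqref{const}, which gives the second claim.
\end{proof}

\begin{thebibliography}{9}

\bibitem{gribik} P. R. Gribik, W. W. Hogan and S. L. Pope. Market-clearing electricity prices and energy uplift. Working paper, Harvard University, 2007.

\bibitem{mrsv} M. Madani, C. Ruiz, S. Siddiqui and M. Van Vyve. Convex hull, IP and European electricity pricing in a European power exchanges setting with efficient computation of convex hull prices. arXiv:1804.00048, 2018.

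\bibitem{mvv15} M. Madani and M. Van Vyve. Computationally efficient MIP formulation and algorithms for European day-ahead electricity market auctions. \emph{European Journal of Operational Research}, 242:580--593, 2015.

\bibitem{mvv} M. Madani and M. Van Vyve. A MIP framework for non-convex uniform price day-ahead electricity auctions. \emph{EURO Journal on Computational Optimization}, 5:263--284, 2017. arXiv:1410.4468.

\bibitem{mvv18} M. Madani and M. Van Vyve. Revisiting minimum profit conditions in uniform price day-ahead electricity auctions. \emph{European Journal of Operational Research}, 266:1072--1085, 2018. arXiv:1508.07967, whose numbering is used here.

\bibitem{martin} A. Martin, J. C. M\"uller and S. Pokutta. Strict linear prices in non-convex European day-ahead electricity markets. \emph{Optimization Methods and Software}, 29:189--221, 2014. arXiv:1203.4177.

\bibitem{oneill} R. P. O'Neill, P. M. Sotkiewicz, B. F. Hobbs, M. H. Rothkopf and W. R. Stewart. Efficient market-clearing prices in markets with nonconvexities. \emph{European Journal of Operational Research}, 164:269--285, 2005.

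\bibitem{ruiz} C. Ruiz, A. J. Conejo and S. A. Gabriel. Pricing non-convexities in an electricity pool. \emph{IEEE Transactions on Power Systems}, 27:1334--1342, 2012.

\bibitem{wang} Z. Wang, M. R. Hesamzadeh, S. Zhao and J. Kronqvist. A framework for eliminating paradoxical orders in European day-ahead electricity markets through mixed-integer linear programming strong duality. arXiv:2603.25490, 2026.

\end{thebibliography}

\end{document}
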